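# Forecasting of stationary time series from sparsely observed responses: universal consistency and sets of recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study static forecasting of a stationary time series whose covariates are recorded at all times up to zero, while the response is recorded only at the times $-s$ with $s$ in a given set $R\subseteq\mathbb N$. The target is the conditional expectation of the response at time zero given the covariates up to time zero. Consider all series whose response is square integrable and has uniformly vanishing conditional autocorrelations given the covariates. We show that a single estimate can be $L_2$ consistent on this class if and only if $R$ is a set of recurrence. Thus the squares suffice, while the odd numbers do not. Almost sure consistency on this class is impossible for every $R$. For Hölder continuous regression functions and uncorrelated errors we find the minimax risk for every $R$ up to constants, provided the dimension exceeds twice the Hölder exponent. Without the condition on the correlations, one can still forecast asymptotically as well as the best function of the past and present covariates when $R$ is the set of squares, but not for every set of recurrence.

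*AMS classification:* Primary 62G05; secondary 62M20, 37A44.

*Key words and phrases:* forecasting, missing responses, sets of recurrence, weak consistency, minimax risk.

## 1 Introduction

We ask which past responses must be known in order to solve the static forecasting problem. Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a stationary sequence in $\mathbb R^d\times\mathbb R$ with $\mathbf E\{Y_0^2\}<\infty$. Write $X=(X_t)_{t\in\mathbb Z}$ and $X_k^l=(X_k,\dots,X_l)$. Fix a set of lags $R\subseteq\mathbb N=\{1,2,\dots\}$ and put $R_n=R\cap[1,n]$. An *estimate* is a sequence of measurable functions of the data

$$\mathcal D_n=\left(X_{-n}^0,\ (Y_{-s})_{s\in R_n}\right),$$

and its target is

$$m=\mathbf E\{Y_0|X_{-\infty}^0\}.$$

For complete data, Ornstein (1978), Morvai, Yakowitz and Györfi (1996) and Algoet (1999) constructed almost surely consistent estimates of conditional expectations given the entire past of the series. Morvai, Yakowitz and Algoet (1997) and Jones, Kohler and Walk (2011) turned to weak consistency in order to use the data more economically. The latter authors estimate $\mathbf E\{Y_0|X_{-\infty}^0,Y_{-\infty}^{-1}\}$ consistently in $L_2$ for every stationary and ergodic series with square integrable response. All these results need an unbroken record. If the responses are seen only along a sparse set, their empirical distribution can be wrong even in the limit, and the joint law of the series need not be identifiable.

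We impose nothing on the covariates beyond stationarity. For the part of the response that the covariates leave unexplained, put

$$\varepsilon_t=Y_t-\mathbf E\{Y_t|X\},\qquad \sigma_t^2=\mathbf E\{\varepsilon_t^2|X\},$$

and assume that, for some unknown numbers $\rho(h)\downarrow0$,

$$|\mathbf E\{\varepsilon_0\varepsilon_h|X\}|\le\rho(h)\,\sigma_0\sigma_h\quad\text{a.s.}\qquad(h\in\mathbb N).\tag{A}$$

This allows heteroscedastic errors and long memory. It also covers the problem of Jones, Kohler and Walk (2011): take $R=\mathbb N$ and use $(X_t,Y_{t-1})$ as the covariate, so that $\varepsilon_t=0$.

Let $\alpha(n)$ be the largest size of a subset of $\{1,\dots,n\}$ in which no two elements differ by a member of $R$. One calls $R$ a *set of recurrence*, or an intersective set, if $\alpha(n)/n\to0$. Furstenberg (1977) and Sárközy (1978) proved that the squares have this property.

Our main result is that, under (A), a weakly universally consistent estimate exists exactly when $R$ is a set of recurrence. For any other $R$, one cannot even forecast consistently in the noise-free model $Y_t=\pm X_t$. Three further results complement this.

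* For Hölder continuous regression functions and uncorrelated errors, a variant of $\alpha(n)$ determines the minimax risk up to constants if the dimension exceeds twice the exponent. In every dimension, the risk decays like a power of $n$ if and only if $\alpha(n)/n$ does.
* Under (A), weak consistency cannot be improved to almost sure consistency, even for $R=\mathbb N$. If the gaps of $R$ tend to infinity, or if the estimate is linear in the responses, this is so even for conditionally independent responses.
* Without (A), the mean squared error of the forecast $m$ can still be matched asymptotically for the squares and the primes shifted by $\pm1$, but not for every set of recurrence.

The obstacle in the main result is the condition of Stone (1977) that no observation receive too much weight on average. Recurrence provides lags at which the covariates resemble the present ones. It does not prevent many forecasts from relying on the same few atypical observations. We show that the time points can be linked sequentially into long paths with steps in $R$, so that almost every point has a similar predecessor and none is used twice.

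Several ingredients come from earlier work. Averaging over different sample sizes is the device of Jones, Kohler and Walk (2011). Patterns that contain all the data used at earlier stages are due to Morvai, Yakowitz and Györfi (1996). Blanchard (2022) limits the reuse of nearest neighbors in online learning, and our Lemma 1 is a sequential relative of the path cover theorem of Gallai and Milgram (1960). Rates for arbitrarily dependent covariates with complete data go back to Kulkarni and Posner (1995). Chandgotia and Weiss (2019) study a different question about sparse pasts, namely which lags determine a process of zero entropy whose law is known. Yao (2026) separates weak from strong consistency for tests between two specially constructed families of ergodic processes.

Section 2 describes the estimate. Section 3 states the theorems and their consequences, and Section 4 proves the theorems.

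## 2 Definition of the estimate

We begin with the rule that links time points. Let $Q\subseteq\mathbb N$, and let $c_1,\dots,c_N$ be elements of a finite set, called colors. For $j=1,\dots,N$ in turn we define a rank $\ell(j)$ and, if possible, a predecessor $\pi(j)$. Call $i<j$ *available* for $j$ if

$$c_i=c_j,\qquad j-i\in Q,\qquad i\text{ has not yet been chosen as a predecessor}.$$

If no index is available, $\pi(j)$ is undefined and $\ell(j)=1$. Otherwise $\pi(j)$ is the available index of highest rank, ties going to the largest index, and $\ell(j)=\ell(\pi(j))+1$. Note that $\pi$ is injective and that $\pi(j)$ depends only on $c_1,\dots,c_j$.

The colors will be quantized covariate patterns. Put

$$[z]_k=\operatorname{sign}(z)\min\left\{k,\ 2^{-k}\lfloor2^k|z|\rfloor\right\},$$

applied componentwise to vectors. This takes finitely many values, and $[z]_k$ is a function of $[z]_{k+1}$.

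Now let $R$ be a set of recurrence and set $\lambda_0=0$. At stage $k\ge1$, the color of time $t$ is

$$C_{k,t}=([X_{t-\lambda_{k-1}}]_k,\dots,[X_t]_k).$$

Let $K_k$ be the number of its possible values, and let $N_k$ be the smallest integer exceeding $\lambda_{k-1}$ with

$$k^2K_k(\lambda_{k-1}+1)\,\alpha(N_k)\le N_k.\tag{1}$$

Set

$$Q_k=\{s\in R:\lambda_{k-1}<s<N_k\},\qquad\lambda_k=\lambda_{k-1}+N_k.$$

For each sample size $j=1,\dots,N_k$, apply the linking rule with $Q=Q_k$ to the $j$ colors $C_{k,1-j},\dots,C_{k,0}$. If the last index has a predecessor, record the lag $\tau_{k,j}=j-\pi(j)\in Q_k$. Averaging over the sample sizes gives the weights

$$W_{k,s}=\frac1{N_k}\,\#\{j\le N_k:\tau_{k,j}=s\}\qquad(s\in Q_k),$$

whose sum is at most one. With $\kappa_n=\max\{k:\lambda_k\le n\}$, the estimate is

$$\hat m_n=\frac1{\kappa_n}\sum_{k=1}^{\kappa_n}\sum_{s\in Q_k}W_{k,s}Y_{-s},$$

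and $\hat m_n=0$ if $\kappa_n=0$. It is a function of $\mathcal D_n$. The stage lengths grow very fast, and we make no claim about the practical efficiency of $\hat m_n$.

## 3 Main Results

**Theorem 1.** *For $R\subseteq\mathbb N$ and $d\ge1$ the following are equivalent.*

*(i) $R$ is a set of recurrence.*

*(ii) There is an estimate $(g_n)$ such that*

$$\mathbf E\left\{|g_n(\mathcal D_n)-m|^2\right\}\to0\quad(n\to\infty)$$

*for every stationary sequence satisfying $\mathbf E\{Y_0^2\}<\infty$ and (A).*

*(iii) There is an estimate that converges to $m$ in probability whenever $X_t=(Z_t,0,\dots,0)$ and $Y_t=\theta Z_t$, where $(Z_t)$ is stationary, ergodic and $\{0,1\}$-valued and $\theta\in\{-1,1\}$ is a constant.*

*If (i) holds, the estimate $\hat m_n$ of Section 2 has the property in (ii).*

To describe the rate of convergence we need a refinement of $\alpha(n)$.

**Definition 1.** *For real $r\ge0$, let $\alpha(n,r)$ be the largest size of a set $A\subseteq\{1,\dots,n\}$ such that*

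$$\#\{s\in R:t-s\in A\}\le r\quad\text{for every }t\in A.$$

*In particular, $\alpha(n,0)=\alpha(n)$.*

Fix $0<p\le1$ and $v\ge0$. Consider the stationary and ergodic sequences with $X_t\in[0,1]^d$ and $Y_t=f(X_t)+\varepsilon_t$, where

$$|f|\le1,\qquad|f(x)-f(z)|\le\|x-z\|_\infty^p,$$

and where, given $X$, the errors are centered and uncorrelated with variances at most $v$. Let

$$\mathcal R_n=\inf_{g_n}\ \sup\ \mathbf E\left\{|g_n(\mathcal D_n)-f(X_0)|^2\right\}$$

be the minimax risk over this class.

**Theorem 2.** *Let $R\subseteq\mathbb N$ and $n\in\mathbb N$ be arbitrary. Let $J$ be the smallest integer $j\ge0$ with $2^{jd}\alpha(n,v4^{pj})\ge n$, and put*

$$\gamma_j=4^{-pj}\min\left\{1,\ 2^{jd}\alpha(n,v4^{pj})/n\right\}.$$

*Then*

$$\frac1{64}\max_{0\le j\le J}\gamma_j\le\mathcal R_n\le10\sum_{j=0}^J\gamma_j.\tag{2}$$

*If $d>2p$, then*

$$\frac1{64}\,4^{-pJ}\le\mathcal R_n\le c_{p,d}\,4^{-pJ},\tag{3}$$

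*where $c_{p,d}$ depends only on $p$ and $d$.*

The number $\nu_n=n/\alpha(n)$ therefore acts as an effective sample size.

**Corollary 1.** *For every $R$ and $n$,*

$$\frac1{256}\,\nu_n^{-2p/d}\le\mathcal R_n\le c\,\nu_n^{-2p/(2p+d)},$$

*where $c$ depends only on $p$, $d$ and $v$. If $v=0$ and $d>2p$, then also $\mathcal R_n\le c_{p,d}\,\nu_n^{-2p/d}$.*

**Proof.** Minimality of $J$ gives $2^J\le2\nu_n^{1/d}$. Since $\gamma_J=4^{-pJ}$, the lower bound follows. If $v=0$, then $2^J\ge\nu_n^{1/d}$, and (3) gives the last assertion.

A set as in Definition 1 can be split greedily, from left to right, into $\lfloor r\rfloor+1$ sets without differences in $R$. Hence $\alpha(n,r)\le(r+1)\alpha(n)$ and

$$\gamma_j\le\min\{4^{-pj},\ (v+1)2^{jd}/\nu_n\}.$$

Summing the two geometric series gives the upper bound. □

For the squares, Ruzsa (1984) showed that $\alpha(n)\ge c'n^{0.73}$ for some $c'>0$. So $\mathcal R_n$ is at least of order $n^{-0.54p/d}$. For $d\ge3$ this is worse by a power of $n$ than the rate $n^{-p/(2p+d)}$ available from the same number of consecutive responses.

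We turn to almost sure convergence. Let $\mathcal C_{\rm fin}$ be the class of stationary and ergodic sequences with the following properties:

* the $X_t$ are independent fair bits, and $Y_t\in\{0,1\}$;
* $\mathbf E\{Y_0|X\}=m$;
* given $X$, the responses are $L$-dependent for some finite $L$, which may depend on the distribution.

Let $\mathcal C_{\rm ind}\subseteq\mathcal C_{\rm fin}$ be the subclass in which the responses are independent given $X$. Both classes satisfy (A).

**Theorem 3.** *Let $R=\{s_1<s_2<\dots\}$ be any infinite subset of $\mathbb N$.*

*(a) No estimate converges to $m$ almost surely for all sequences in $\mathcal C_{\rm fin}$.*

*(b) If $s_{i+1}-s_i\to\infty$, no estimate converges to $m$ almost surely for all sequences in $\mathcal C_{\rm ind}$.*

*(c) No estimate of the form $\sum_{s\in R_n}w_{n,s}(X_{-n}^0)\,Y_{-s}$ converges to $m$ almost surely for all sequences in $\mathcal C_{\rm ind}$.*

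On $\mathcal C_{\rm ind}$ we have $m=\mathbf E\{Y_0|X_{-\infty}^0,Y_{-\infty}^{-1}\}$. For $R=\mathbb N$ an almost surely consistent estimate therefore exists on this class (Györfi et al. (2002), Section 27.3), so (b) needs some condition on $R$. Györfi, Morvai and Yakowitz (1998) showed that a particular partitioning estimate is not strongly consistent for ergodic data. In the present problem, (c) rules out every weighted average whose weights depend only on the covariates.

Finally we drop (A). Then $m$ cannot be estimated even for $R=2\mathbb N$ and $X\equiv0$. Indeed, the constant response $1$ and an alternating sign with random phase give the same data with probability $1/2$. One can still ask to forecast at least as well as $m$, that is, for

$$\limsup_{n\to\infty}\mathbf E\left\{|g_n(\mathcal D_n)-Y_0|^2\right\}\le L^*:=\mathbf E\left\{|m-Y_0|^2\right\}.\tag{4}$$

Two classical properties of $R$ are relevant here; see Kamae and Mendès France (1978).

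**Definition 2.** *The set $R$ satisfies condition (KM) if for every $q\in\mathbb N$ there are multiples $r_1,r_2,\dots\in R$ of $q$ such that*

$$\frac1N\sum_{j=1}^Ne^{2\pi\mathrm i r_jx}\to0\quad(N\to\infty)\quad\text{for every irrational }x.$$

*It is a van der Corput set if every probability measure on $\mathbb R/\mathbb Z$ whose Fourier coefficients vanish on $R$ gives mass zero to the point $0$.*

**Theorem 4.** *(a) If $R$ satisfies (KM), there is an estimate that satisfies (4) for every stationary sequence with $\mathbf E\{Y_0^2\}<\infty$.*

*(b) If an estimate satisfies (4) for every stationary and ergodic sequence with $X\equiv0$ and $Y_t\in\{-1,1\}$, then $R$ is a van der Corput set.*

Bourgain (1987) constructed a set of recurrence that is not a van der Corput set. For that set, (4) can be achieved universally under (A) but not without it. We have not determined exactly which sets $R$ allow (4) without (A), nor which allow almost sure consistency on $\mathcal C_{\rm ind}$. For polynomials and shifted primes the first question has a complete answer.

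**Corollary 2.** *Let $R$ consist of the positive values of $P(k)$, $k\in\mathbb N$, where $P$ is a nonconstant integer polynomial with positive leading coefficient. Then estimates as in Theorem 1(ii) and as in Theorem 4(a) both exist if $P$ has a root modulo every $q\in\mathbb N$, and neither exists otherwise.*

*If $R$ consists of the positive numbers of the form prime $+\,a$, with $a\in\mathbb Z$ fixed, both exist if $a=\pm1$, and neither exists otherwise.*

**Proof.** In the positive cases (KM) holds. For $P$, apply Weyl's equidistribution theorem to $P(k_0+qj)$, where $k_0$ is a root modulo $q$. For the primes, apply Vinogradov's equidistribution theorem to the primes congruent to $-a$ modulo $q$. So Theorem 4(a) applies. Its estimate has property (iii) of Theorem 1, because $L^*=0$ there, and (ii) follows.

In the other cases, some $q$ has no multiple in $R$. For $P$ this is the assumption. For $a=0$ take $q=4$. For $|a|\ge2$, at most one element of $R$ is divisible by $a$, so a large multiple of $|a|$ will do. Then $\alpha(n)\ge n/q$, so (iii) fails and neither estimate exists. □

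## 4 Proofs

Throughout, $\|\cdot\|$ denotes the $L_2$ norm of a random variable.

### 4.1 Proof of Theorem 1

In the linking rule, call $i\in\{1,\dots,N\}$ an *end* if it is never chosen as a predecessor.

**Lemma 1.** *Suppose that there are at most $K$ colors, and that every subset of $\{1,\dots,N\}$ without differences in $Q$ has at most $a$ elements. Then, for every $L\in\mathbb N$, the number of ends is at most $N/L+LKa$.*

**Proof.** Since $\pi$ is injective, the links $\pi(j)\to j$ split $\{1,\dots,N\}$ into disjoint paths. Each path has one end, and the rank of that end is the number of points on the path. So at most $N/L$ ends have rank greater than $L$.

Let $i<j$ be ends of the same color with $j-i\in Q$. Then $i$ was available for $j$. The rule chose an available index of highest rank, so $\ell(j)\ge\ell(i)+1$. Consequently the ends of a given color and a given rank have no differences in $Q$, and there are at most $a$ of them. Thus at most $LKa$ ends have rank at most $L$. □

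**Proof of Theorem 1.** The implication (ii)$\Rightarrow$(iii) is immediate. In the first four steps we assume (i) and prove (ii) for $\hat m_n$.

Put $\mathcal F_k=\sigma(C_{k,0})$. These $\sigma$-fields increase and generate $\sigma(X_{-\infty}^0)$. For a real process $V$ that is jointly stationary with $X$, write

$$A_kV=\sum_{s\in Q_k}W_{k,s}V_{-s},\qquad\bar A_\kappa V=\frac1\kappa\sum_{k=1}^\kappa A_kV.$$

Since $\kappa_n\to\infty$, we have to show that $\|\bar A_\kappa Y-m\|\to0$ as $\kappa\to\infty$.

*In the first step* we show that

$$\|A_kV\|\le\|V_0\|,\tag{5}$$

and that, if $|V_0|\le b$,

$$\mathbf E\left|\mathbf E\{V_0-A_kV|\mathcal F_k\}\right|\le2b/k.\tag{6}$$

Apply the linking rule with $Q=Q_k$ to $C_{k,1},\dots,C_{k,N_k}$. Let $\pi$ be the resulting map and $\mathcal E$ the set of ends. Let $h$ be any function of the color, and let $V_0$ be integrable. In the term belonging to sample size $j$, shift time by $j$. Stationarity gives

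$$\mathbf E\{h(C_{k,0})A_kV\}=\frac1{N_k}\,\mathbf E\Big\{\sum_{j:\ \pi(j)\text{ defined}}h(C_{k,j})V_{\pi(j)}\Big\}.$$

The map $\pi$ is injective and preserves colors, and its range is the complement of $\mathcal E$. Therefore

$$\mathbf E\{h(C_{k,0})(V_0-A_kV)\}=\frac1{N_k}\,\mathbf E\Big\{\sum_{i\in\mathcal E}h(C_{k,i})V_i\Big\}.\tag{7}$$

The Cauchy–Schwarz inequality gives $(A_kV)^2\le A_k(V^2)$. So (7), applied to $V^2$ with $h=1$, proves (5).

A subset of $\{1,\dots,N_k\}$ without differences in $Q_k$ splits, by residues modulo $\lambda_{k-1}+1$, into sets without differences in $R$. It thus has at most $(\lambda_{k-1}+1)\alpha(N_k)$ elements. Lemma 1 with $L=k$, together with (1), gives $|\mathcal E|\le2N_k/k$. Taking the supremum in (7) over $|h|\le1$ proves (6).

*In the second step* we consider $V_t=\phi([X_{t-r}]_r,\dots,[X_{t+r}]_r)$, for a fixed $r$ and a real function $\phi$, and show that

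$$\bar A_\kappa V\to\mathbf E\{V_0|X_{-\infty}^0\}\quad\text{in }L_2.\tag{8}$$

The process $V$ is bounded. Let $k>r$. Then $\lambda_{k-1}\ge r$, so every $s\in Q_k$ satisfies $-s+r\le0$ and $-s-r\ge-\lambda_k$. Hence $V_{-s}$ is $\mathcal F_{k+1}$-measurable. So are the weights $W_{k,s}$, which depend only on $[X_t]_k$ for $-\lambda_k\le t\le0$. It follows that

$$A_kV-\mathbf E\{A_kV|\mathcal F_k\}\qquad(k>r)$$

are uniformly bounded martingale differences, and their arithmetic means tend to zero in $L_2$. By (6), boundedness and martingale convergence, $\mathbf E\{A_kV|\mathcal F_k\}$ tends to $\mathbf E\{V_0|X_{-\infty}^0\}$ in $L_2$. This proves (8).

*In the third step* we treat $\bar Y_t=\mathbf E\{Y_t|X\}$. Choose

$$V_t=\mathbf E\{Y_t\,|\,[X_{t-r}]_r,\dots,[X_{t+r}]_r\}.$$

Since $m=\mathbf E\{\bar Y_0|X_{-\infty}^0\}$, relations (5) and (8) give

$$\limsup_{\kappa\to\infty}\|\bar A_\kappa\bar Y-m\|\le2\,\|\bar Y_0-V_0\|.$$

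The right side tends to zero as $r\to\infty$, by martingale convergence.

*In the fourth step* we treat the errors. Let $k<l$, $s\in Q_k$ and $s'\in Q_l$. Then $s'-s>\lambda_{l-1}-\lambda_k\ge l-k-1$. The weights are nonnegative functions of $X$. Conditioning on $X$, and using (A) and then (5) for the process $\sigma=(\sigma_t)$, we get

$$|\mathbf E\{A_k\varepsilon\cdot A_l\varepsilon\}|\le\rho(l-k)\,\mathbf E\{A_k\sigma\cdot A_l\sigma\}\le\rho(l-k)\,\|\varepsilon_0\|^2.$$

Using (5) also for the diagonal terms,

$$\|\bar A_\kappa\varepsilon\|^2\le\frac{\|\varepsilon_0\|^2}{\kappa}\Big(1+2\sum_{h=1}^{\kappa}\rho(h)\Big)\to0.$$

As $Y=\bar Y+\varepsilon$, this proves (ii).

*In the fifth step* we show that (iii) implies (i). Suppose that $\alpha(n)\ge cn$ for some $c>0$ and infinitely many $n$. For these $n$, let $B_n\subseteq\{1,\dots,n\}$ be an extremal set and let $U_n$ be uniform on $\{1,\dots,n\}$. The laws of $(\mathbb 1_{B_n}(t+U_n))_{t\in\mathbb Z}$ have a weak limit point on the compact space $\{0,1\}^{\mathbb Z}$. A shift changes the $n$-th law by at most $1/n$ in total variation, so the limit process $Z$ is stationary. It satisfies

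$$\mathbf P\{Z_0=1\}\ge c,\qquad Z_tZ_{t-s}=0\quad\text{a.s.}\quad(t\in\mathbb Z,\ s\in R).$$

Some ergodic component has the same two properties, and we use it in (iii). On $\{Z_0=1\}$ all observed responses vanish. On this event the data are the same for both values of $\theta$, while $m=\theta$. So no estimate is consistent for both values. □

### 4.2 Proof of Theorem 2

*In the first step* we prove the upper bound in (2). For each $j$, partition $[0,1]^d$ into $2^{jd}$ cubes of side $2^{-j}$. Call a time $t$ *poor at level $j$* if there are at most $v4^{pj}$ lags $s\in R_n$ for which $X_{t-s}$ lies in the same cube as $X_t$. The poor times in $\{1,\dots,n\}$ that belong to a given cube form a set as in Definition 1 with $r=v4^{pj}$. By stationarity,

$$\mathbf P\{0\text{ is poor at level }j\}\le\min\{1,\ 2^{jd}\alpha(n,v4^{pj})/n\}=4^{pj}\gamma_j.$$

Let $\hat\jmath$ be the largest $j\in\{0,\dots,J\}$ at which time $0$ is not poor. Average the observed responses whose covariates lie in the cube of $X_0$ at that level. If there is no such level, put $\hat\jmath=-1$ and use the estimate $0$.

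Given $X$, the squared bias and the variance are each at most $4^{-p\hat\jmath}$. If $\hat\jmath=j-1$ with $0\le j\le J$, then $0$ is poor at level $j$. The risk is therefore at most

$$2\cdot4^{-pJ}+\sum_{j=0}^J2\cdot4^{-p(j-1)}\,4^{pj}\gamma_j\le10\sum_{j=0}^J\gamma_j.$$

*In the second step* we prove the lower bound. Fix $j$ and put $h=2^{-j}$, $K=2^{jd}$ and $r=vh^{-2p}$. Let $A$ attain $\alpha(n,r)$, and let $\tilde A=A+2n\mathbb Z$. Different copies of $A$ are more than $n$ apart. So each $t\in\tilde A$ has at most $r$ lags $s\in R_n$ with $t-s\in\tilde A$.

Take $K$ independent uniform translates of $\tilde A$ modulo $2n$. The expected fraction of the integers that they cover is

$$1-\Big(1-\frac{|A|}{2n}\Big)^K\ge\frac14\min\{1,K|A|/n\}.$$

Fix translates that cover at least this fraction. Let $c(t)$ be the number of the first translate containing $t$, with $c(t)=0$ if there is none.

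Choose distinct points $x_0,\dots,x_K$ of the grid $\{0,h,\dots,1\}^d$. Put $X_t=x_{c(t+U)}$, where $U$ is uniform modulo $2n$. For $\theta\in\{-1,1\}^K$ set $f_\theta(x_0)=0$ and $f_\theta(x_i)=\theta_ih^p/2$. These values satisfy the Hölder condition, so they extend to an admissible function on $[0,1]^d$. Adding independent $N(0,v)$ errors gives a stationary and ergodic sequence in our class.

Let $\theta$ be uniformly distributed. Condition on a value of $U$ with $c(U)=i\ge1$, and on all signs other than $\theta_i$. At most $r$ observed responses depend on $\theta_i$. If $v=0$, there are none. If $v>0$, the Kullback–Leibler divergence between the two possible laws of the data is at most $rh^{2p}/(2v)=1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality.

In either case any guess of $\theta_i$ is wrong with probability at least $1/4$. A forecast of the wrong sign has squared error at least $h^{2p}/4$. Hence

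$$\mathcal R_n\ge\frac{h^{2p}}{16}\cdot\frac14\min\{1,K|A|/n\}=\frac{\gamma_j}{64}.$$

*In the third step* we deduce (3). We have $\gamma_J=4^{-pJ}$. For $j<J$, monotonicity of $\alpha(n,\cdot)$ gives

$$\gamma_j\le2^{-(J-1-j)(d-2p)}\gamma_{J-1},\qquad\gamma_{J-1}\le4\cdot4^{-pJ}.$$

If $d>2p$, these bounds form a convergent geometric series. □

### 4.3 Proof of Theorem 3

We prove the three parts together. Suppose that $(g_n)$ is an estimate of the kind excluded in (a), (b) or (c). Let $X$ consist of independent fair bits, and write $g_n(Y)$ for the value of the estimate when the responses are $Y$. Call a process $f$ *local* if $f_t=\phi(X_{t-D}^t)$ for some $D$ and $\phi$.

The next lemma shows that a very small change of the responses can raise the estimate with high probability. The idea is the covering property of Hamming codes: few words are codewords, yet every word is within one bit of a codeword.

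**Lemma 2.** *Let $f$ be local and $\{0,1\}$-valued, and let $a,n_0\in\mathbb N$. Then there are a local $\{0,1\}$-valued process $f'\ge f$ and an integer $n'>n_0$ such that*

$$\mathbf P\{f'_0\ne f_0\}\le2^{-a},\qquad\mathbf P\Big\{\max_{n_0<n\le n'}g_n(f')>\frac14\Big\}>\frac34.$$

**Proof.** Let $e_1,\dots,e_K$, with $K=2^a$, be the elements of the group $\Gamma=(\mathbb Z/2\mathbb Z)^a$. For a $\Gamma$-valued process $\zeta$ define responses

$$Y[\zeta]_t=\max\{f_t,\ \mathbb 1_{\{\zeta_t=0\}}\}.$$

Let $b_1,\dots,b_K$ be independent fair bits, independent of $X$. We construct local $\Gamma$-valued processes $u^0,\dots,u^K$ and integers $n_0<n_1<\dots<n_K$ such that, for

$$\zeta_t^k=u_t^k+\sum_{j>k}b_je_j,$$

the variable $\zeta_0^k$ is uniform on $\Gamma$ and

$$\mathbf P\Big\{\zeta_0^k=e_j,\ g_{n_j}(Y[\zeta^k])\le\frac14\Big\}<\frac1{4K}\qquad(1\le j\le k).\tag{9}$$

This suffices. Indeed, $f'=Y[u^K]$ differs from $f$ only where $u^K=0$. Summing (9) for $k=K$ over $j$ gives the second assertion, with $n'=n_K$.

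Start with $u^0=0$. Suppose that the construction has reached $k-1$, and put

$$z_t=u_t^{k-1}+\sum_{j>k}b_je_j,$$

so that $\zeta^{k-1}=z+b_ke_k$.

*In the first step* we let the bit $b_k$ vary slowly in time. Let $X'$ be a further independent sequence of fair bits. For odd $L$, let $\beta_t$ be the majority of $X'_{t-L+1},\dots,X'_t$, and put $\zeta_t^*=z_t+\beta_te_k$. Since $\beta_0$ is a fair bit, $\zeta_0^*$ is uniform.

The event $\beta_0\ne\beta_1$ requires a tie among $L-1$ fair bits. So the probability that $\beta$ is constant on $[-n_{k-1},0]$ tends to one as $L\to\infty$. Fix $L$ so large that the strict inequalities (9) for $j<k$ hold with $\zeta^*$ in place of $\zeta^k$.

*In the second step* we show that

$$\liminf_{n\to\infty}g_n(Y[\zeta^*])\ge\frac12\quad\text{a.s. on }\{\zeta_0^*=e_k\}.\tag{10}$$

Condition on $b_{k+1},\dots,b_K$, which makes $z$ local. Then

$$Y[\zeta^*]_t=y_t+y'_t\,(2\beta_t-1)$$

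for local real processes $y$ and $y'$. We have $y_0\ge1/2$ on $\{z_0\in\{0,e_k\}\}$, an event which contains $\{\zeta_0^*=e_k\}$. So it is enough to prove

$$g_n(Y[\zeta^*])\to y_0\quad\text{a.s.}\tag{11}$$

In case (a), the sequence $(X,Y[\zeta^*])$ belongs to $\mathcal C_{\rm fin}$ and has $m=y_0$, which gives (11).

In the other cases, first replace $\beta$ by a sequence $\beta'$ of independent fair bits, independent of $X$. The resulting sequence belongs to $\mathcal C_{\rm ind}$ and has $m=y_0$. So (11) holds with $\beta'$.

In case (b), all but finitely many gaps of $R$ exceed $L$. Thus for some $i_0$ the bits $\beta_{-s_i}$, $i>i_0$, are independent, fair, and independent of those with $i\le i_0$. The law of $(X,(\beta_{-s})_{s\in R})$ is therefore absolutely continuous with respect to that of $(X,(\beta'_{-s})_{s\in R})$. The event in (11) depends only on these variables, so (11) holds with $\beta$.

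In case (c), fix a residue class $H$ modulo $L$. Flipping the bits $\beta'_{-s}$ with $s\in H$ preserves the joint law of $(X,\beta')$, and hence the convergence to $y_0$. Subtracting the two versions of the estimate gives

$$\sum_{s\in R_n\cap H}w_{n,s}(X_{-n}^0)\,y'_{-s}\,(2\beta'_{-s}-1)\to0\quad\text{a.s.}\tag{12}$$

Summing over the $L$ classes shows that $\sum_{s\in R_n}w_{n,s}(X_{-n}^0)\,y_{-s}\to y_0$ almost surely. Within one class the bits $\beta_{-s}$ are also independent and fair, so (12) holds with $\beta$. Summing again gives (11).

By (10), we can choose $n_k>n_{k-1}$ such that (9) holds for $\zeta^*$ also when $j=k$.

*In the third step* we make $\beta$ a function of the remote past of $X$. Choose $D$ so large that $(X_t,f_t,u_t^{k-1})_{-n_k\le t\le0}$ is a function of $X_{-D+1}^0$. Define

$$u_t^k=u_t^{k-1}+\operatorname{majority}(X_{t-D-L+1},\dots,X_{t-D})\,e_k.$$

For $t\le0$ these majorities involve only bits with index at most $-D$. Hence $(X_t,f_t,\zeta_t^k)_{-n_k\le t\le0}$ has the same law as $(X_t,f_t,\zeta_t^*)_{-n_k\le t\le0}$. This completes the induction. □

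**Proof of Theorem 3.** Put $f^0=0$ and $M_0=1$. Given $f^{r-1}$ and $M_{r-1}$, apply Lemma 2 with $n_0=M_{r-1}$ and $2^{-a}\le2^{-r-3}/M_{r-1}$. Call the results $f^r$ and $M_r$.

The response $Y_t=\sup_rf_t^r$ is a fixed measurable function of $X_{-\infty}^t$. So $(X,Y)\in\mathcal C_{\rm ind}$ and $m=Y_0$. Moreover,

$$\mathbf P\{m\ne0\}\le\sum_{r\ge1}2^{-r-3}=\frac18.$$

The probability that $Y$ and $f^r$ differ somewhere on $[-M_r,-1]$ is at most

$$\sum_{l>r}M_r\,2^{-l-3}/M_{l-1}\le\frac18.$$

Hence, for every $r$, with probability at least $5/8$ there is an $n>M_{r-1}$ with $g_n(Y)>1/4$. Therefore

$$\mathbf P\Big\{\limsup_{n\to\infty}g_n(Y)\ge\frac14\Big\}\ge\frac58,$$

which contradicts almost sure convergence to $m$. □

### 4.4 Proof of Theorem 4

We begin with (a). Fix $k$. Let $\mathsf C$ and $\mathsf V$ be the finite sets of possible values of

$$C_t=([X_{t-k}]_k,\dots,[X_t]_k)\quad\text{and}\quad V_t=[Y_t]_k.$$

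On the compact space $[-k,k]^{\mathsf C}\times(\mathsf C\times\mathsf V)^{\mathbb Z}$ denote the coordinates by $(\theta,(C_t,V_t)_t)$. Let $T$ shift the sequence and leave $\theta$ fixed. The set $\mathcal P$ of $T$-invariant probability measures is convex and weakly compact. Let $\mathcal G_n$ be the finite-dimensional cube of all $[-k,k]$-valued functions of $(C_0,(C_{-s},V_{-s})_{s\in R_n})$. Put

$$\Phi(g,P)=\mathbf E_P\left\{|g-V_0|^2-|\theta(C_0)-V_0|^2\right\},\qquad\varphi_n(P)=\min_{g\in\mathcal G_n}\Phi(g,P).$$

*In the first step* we show that $\lim_n\varphi_n(P)\le0$ for every $P\in\mathcal P$. Let $\mathcal H$ be the $\sigma$-field generated by $C_0$ and all $(C_{-s},V_{-s})$ with $s\in R$. Let $\mathcal K$ be generated by the events that are invariant under some power of $T$. Conditional expectation given $\mathcal K$ is the spectral projection of $T$ onto the rational frequencies.

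Let $h$ be a function of $(C_0,V_0)$, with spectral measure $\mu_h$. Take the sequence $(r_j)$ of (KM) for the modulus $q!$. Its exponential means are bounded by one, equal one at the multiples of $1/q!$, and tend to zero at irrational points. By the spectral theorem,

$$\limsup_{N\to\infty}\Big\|\frac1N\sum_{j=1}^Nh\circ T^{-r_j}-\mathbf E_P\{h|\mathcal K\}\Big\|^2\le4\,\mu_h\{x\in\mathbb Q/\mathbb Z:\ q!\,x\ne0\}.$$

The right side tends to zero as $q\to\infty$. So $\mathbf E_P\{h|\mathcal K\}$ is $\mathcal H$-measurable up to null sets. The same then holds for

$$\mathbf E_P\{V_0|C_0,\mathcal K\}=\sum_{c\in\mathsf C}\mathbb 1_{\{C_0=c\}}\frac{\mathbf E_P\{V_0\mathbb 1_{\{C_0=c\}}|\mathcal K\}}{P\{C_0=c|\mathcal K\}},$$

where $0/0=0$. Since $\theta$ is $\mathcal K$-measurable,

$$\|V_0-\mathbf E_P\{V_0|\mathcal H\}\|\le\|V_0-\mathbf E_P\{V_0|C_0,\mathcal K\}\|\le\|V_0-\theta(C_0)\|.$$

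The claim now follows from martingale convergence.

*In the second step* we construct the estimate. The functions $\varphi_n$ are upper semicontinuous and decrease with $n$. By the first step, the compact sets $\{\varphi_n\ge1/k\}$ have empty intersection, so one of them, with index $n_k$, is empty. The function $\Phi$ is continuous, convex in $g$ and affine in $P$, and both domains are compact and convex. By the minimax theorem (Sion (1958)), there is $g^{(k)}\in\mathcal G_{n_k}$ with

$$\Phi(g^{(k)},P)\le1/k\quad\text{for all }P\in\mathcal P.$$

Let $g_n=g^{(k)}$ for the largest $k$ with $n_k+k\le n$, and $g_n=0$ if there is none. This is a function of $\mathcal D_n$, and $k\to\infty$ as $n\to\infty$. For a given stationary sequence, take the deterministic value $\theta(c)=\mathbf E\{V_0|C_0=c\}$. We obtain

$$\|g^{(k)}-[Y_0]_k\|^2\le\left\|\mathbf E\{[Y_0]_k\,|\,[X_{-k}]_k,\dots,[X_0]_k\}-[Y_0]_k\right\|^2+\frac1k.$$

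Since $[Y_0]_k\to Y_0$ in $L_2$, the right side tends to $L^*$ by martingale convergence. This proves (4).

*In the third step* we prove (b). Suppose that $\mu$ is a probability measure on $\mathbb R/\mathbb Z$ whose Fourier coefficients vanish on $R$, and that $a=\mu\{0\}>0$. Let $\xi$ be standard normal. Let $G'$ be an independent centered stationary Gaussian sequence with covariances $\int_{x\ne0}\cos(2\pi tx)\,\mu(dx)$. Put

$$G_t=\sqrt a\,\xi+G'_t,\qquad Y_t=\operatorname{sign}G_t,\qquad X_t=0.$$

The variable $G_0$ is uncorrelated with every $G_{-s}$, $s\in R$, and hence independent of all of them. So $Y_0$ is a fair sign independent of the data, and every forecast has mean squared error at least $1$.

Let $M$ be the almost sure limit of the averages of $Y_1,\dots,Y_N$. Then $\mathbf E\{M\xi\}=\mathbf E\{Y_0\xi\}>0$, so $\mathbf E\{M^2\}>0$. In each ergodic component of $Y$, the mean is $M$ and $L^*=1-M^2$.

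Suppose that an estimate satisfies (4) in every component. We may truncate it to $[-1,1]$, since this does not increase its error. Fatou's lemma for bounded sequences, applied to the ergodic decomposition, then gives

$$1\le\limsup_{n\to\infty}\mathbf E\left\{|g_n(\mathcal D_n)-Y_0|^2\right\}\le1-\mathbf E\{M^2\}<1,$$

a contradiction. □
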